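# Memory and Learning Rate of Smooth Automata in $N$-Person Repeated Constrained Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—For diagonal concave repeated games with unknown constraints, Poznyak and Najim announced a squared error $O(n^{-\nu})$ for every order $\nu<1/3$. We study how far this order can be raised when each player stores a mixed strategy and finitely many real registers. The updating rules may vary with time, provided that they have deterministic gains, smooth mean increments and nondegenerate noise. The error is measured on the whole state. Suppose that one player has $M$ constraints, at least $M+2$ actions and fewer than $M$ registers. Then no order above $1/2$ is attained in a Baire-generic game with a regular interior equilibrium, however many registers the other players have. If all players store just their Lagrange multipliers, the order is still at most $1/2$ in some game. The normalized Bush–Mosteller scheme is limited to $1/3$. Conversely, when each constraint involves only its owner's action, the multipliers give every order below $1/2$ under Slater's condition. One more register, held by one player, gives every order below $1$ in regular games satisfying an observability condition.

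**Index Terms**—Constrained repeated game, Lagrange multipliers, learning automata, learning rate, lower bound.

## I. INTRODUCTION

A learning automaton compresses its experience into a few numbers. In the constrained games of Poznyak and Najim [1], these are its action probabilities and one Lagrange multiplier per constraint. Two lines of work bear on how fast such a player can learn.

1) *Rates under payoff feedback.* Regularized automata for Rosen's diagonal concave games [3] were developed in [2] and [1]. For unconstrained two-person zero-sum games, rates for the equilibrium gap of the current strategies were obtained in [4] and improved in [5] to $n^{-1/4}$, up to logarithms. A worst-case lower bound with this exponent is proved in [6], assuming that the realized action of one player is never observed. An automaton does observe its own action. The lower bounds of [7] concern stationary linear methods with exact gradients.

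2) *The role of auxiliary variables.* Trace and volume arguments show that many rules without auxiliary variables cannot stabilize mixed equilibria [8], [9], whereas an added filter can [10]. In static problems, the least number of auxiliary variables is studied in the theories of message spaces [11] and elicitation complexity [12]. We borrow from these theories the idea of mixing two environments that produce the same message. They concern exact equations, while a time-varying automaton need not satisfy any fixed equation at its limit.

We know of no earlier bound relating the learning rate to the numbers of constraints and stored variables.

### A. Motivation

The order $1/3$ in [1, Th. 20] could be due to the Bush–Mosteller reinforcement, to the stored variables, or to a lack of information.

*Example 1:* A firm subject to $M$ emission caps keeps a shadow price for each cap. It might hope to manage with fewer numbers by aggregating the caps or attending to them in turn. It might also hope to learn faster by changing its gains or its regularizer.

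The following table summarizes the results, whose restrictions are listed below.

| Player model | Order of the squared error |
|---|---|
| Normalized Bush–Mosteller scheme | at most $1/3$ in some game (Corollary 8) |
| One player has fewer registers than constraints | at most $1/2$ in generic regular games (Theorem 6) |
| The registers are the multipliers | the best guaranteed order is $1/2$, as a supremum (Theorems 7, 11) |
| The multipliers and one more register in total | every order below $1$ in regular observable games (Theorem 12) |

### B. Discussion of Basic Assumptions and Restrictions

1) Each constraint involves only its owner's action. The counterexamples therefore belong to the wider class of [1], but the upper bounds do not cover coupled constraints.

2) The lower bounds concern automata satisfying Assumptions A1–A3 below, and limits in the region where these assumptions hold.

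3) As in [1, Th. 20], the error includes the registers.

4) Theorem 6 requires the player concerned to have at least two more actions than constraints. "Generic" means outside a meager set, that is, a countable union of nowhere dense sets.

### C. Structure of the Paper

Section II gives the model. Section III reduces fast learning to two deterministic recursions. Sections IV and V derive the lower bounds from them. Section VI presents the learning algorithms.

## II. CONSTRAINED GAME AND PLAYER MODEL

### A. How the Game Is Played

Player $k=1,\dots,N$ has $N_k\ge2$ actions and $M_k\ge0$ constraints. At stage $n$ the players independently draw actions $u_n^k$ from their mixed strategies $p_n^k$. Player $k$ sees only the outcome $o_n^k=(u_n^k,\xi_n^k,\eta_n^k)$, with payoff $\xi_n^k\in[-1,1]$ and constraint values $\eta_n^k\in[-1,1]^{M_k}$. Let $\mathcal F_n$ be the history through stage $n$.

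Given $\mathcal F_{n-1}$ and $u_n^k=i$, the mean of $(\xi_n^k,\eta_n^k)$ is the $i$th column of $\theta^k(p_n)$, where

$$\theta^k(p)=\begin{pmatrix}v^k(p)^\top\\ Q^k\end{pmatrix},\qquad v^k(p)=a^k+\sum_{j\ne k}B^{kj}p^j+c^k(p^{-k})\mathbf 1 .$$

Here $c^k$ is multilinear in the other players' strategies, and $r_kB^{kj}=-r_j(B^{jk})^\top$ for some weights $r_k>0$. This is the form of diagonal concave payoffs described in [1, Sec. VII-C]. All these data are unknown to the players. Player $k$ maximizes $v^k(p)^\top p^k$ subject to $Q^kp^k\le0$. *Slater's condition* means that each player can satisfy these inequalities strictly.

Let $\mathcal X$ be the set of points $x=(p^k,\lambda^k)_k$ with $p^k$ in the simplex and $\lambda^k\in\mathbb R_+^{M_k}$. Let $\mathcal T$ be the direction space of its affine hull. Put

$$F^k(x)=\Big(a^k+\sum_{j\ne k}B^{kj}p^j-Q^{k\top}\lambda^k,\;Q^kp^k\Big),\qquad \langle x,y\rangle=\sum_kr_kx^{k\top}y^k .$$

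Then

$$\langle F(x)-F(y),x-y\rangle=0. \tag{1}$$

A *Kuhn–Tucker point* is an $\bar x\in\mathcal X$ with $\langle F(\bar x),x-\bar x\rangle\le0$ for all $x\in\mathcal X$. By linear programming duality, the Nash equilibria are exactly the strategy parts of these points.

### B. Regular Games

Let $S:\mathcal T\to\mathcal T$ be the linear part of $F$, followed by orthogonal projection onto $\mathcal T$.

*Definition 2:* A game is *regular* if $S$ is invertible and some Kuhn–Tucker point $\bar x$ has all coordinates positive. It is *observable from player $j$* if no complex eigenvector of $S$ vanishes in the coordinate $p^j(1)$.

In a regular game $\bar x$ is unique. Indeed, $F(\bar x)\perp\mathcal T$. If $x'$ is another Kuhn–Tucker point, (1) shows that the nonpositive affine function $\langle F(x'),\cdot-x'\rangle$ vanishes at the interior point $\bar x$. Hence $F(x')\perp\mathcal T$ and $S(x'-\bar x)=0$.

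Since $S$ is onto, the rows of $Q^k$ and $\mathbf 1$ are linearly independent, and Slater's condition holds. Regularity and observability are open conditions, and $\bar x$ depends continuously on the regular game. Negating all the data $a,B,c,Q$ of a regular game $G$ gives a regular game $-G$ with the same $\bar x$.

*Example 3:* Let $N\ge2$, $N_k=M_k+3$ and $r_k=1$. Prescribe any $\bar x\in\mathcal X$ with positive coordinates. Choose an orthonormal basis of the direction space of each simplex, and call its $M_k+2$ members strategy vectors. For player 1, let the first be proportional to the projection of the first coordinate vector.

Order these vectors and the multiplier coordinate vectors as follows. For each player in turn, list $M_k+1$ strategy vectors with the $M_k$ multiplier vectors between them. Then list the remaining strategy vectors of players $1,\dots,N$. In this basis let $S$ have entries $\epsilon>0$ just above the diagonal, $-\epsilon$ just below it, and zeros elsewhere.

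The blocks of $S$ define $Q^k$ and $B^{kj}$ on the direction spaces. Extend them by $Q^k\bar p^k=0$, $B^{kj}\bar p^j=0$ and $\bar p^{k\top}B^{kj}=0$. Put $a^k=Q^{k\top}\bar\lambda^k$ and $c^k=0$, so that $F(\bar x)=0$. The matrix $S$ is invertible because its size is even. Its eigenvectors are determined by their first entries. The game is thus regular and observable from player 1.

For the lower bounds we fix the noise. Call a game *small* if, at every pure profile, each column of each $\theta^k$ has $\ell_1$-norm less than one. Every game becomes small after scaling. Given the action profile, let the vectors $y=(\xi^k,\eta^k)\in\{-1,1\}^{1+M_k}$ be independent across players, with probabilities

$$2^{-1-M_k}(1+y^\top\theta_i), \tag{2}$$

where $\theta_i$ is the relevant column at that profile. *In Sections III–V all games are small and have this noise.*

### C. Player Model as an Automaton With Registers

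The state of player $k$ is $x^k=(p^k,w^k)$, where $w^k\in\mathbb R^{R_k}$ holds $R_k$ *registers*. Using orthonormal coordinates on the simplex, we regard $x^k$ as a vector of dimension $N_k-1+R_k$. From a fixed initial state it evolves by

$$x_{n+1}^k=x_n^k+\Gamma_n^kT_n^k(x_n^k,o_n^k). \tag{3}$$

The square matrices $\Gamma_n^k$ and the maps $T_n^k$ are deterministic and do not depend on the game. Under (2), the conditional mean of $T_n^k$ is

$$\bar T_n^k(x^k,\theta)=\sum_{i,y}p^k(i)\,2^{-1-M_k}(1+y^\top\theta_i)\,T_n^k(x^k,i,y)$$

evaluated at $\theta=\theta^k(p)$. This expression is *affine in $\theta$*.

Let $X^k$ be the product of the open simplex and an open set of register values, and let $X=\prod_kX^k$. The automata are called *smooth* if they satisfy the following assumptions. The first two are required on every compact $K\subset X^k$, for some $C=C(K)$ and all sufficiently large $n$.

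*Assumption A1:* $\|T_n^k\|\le C$. The map $\bar T_n^k(\cdot,\theta)$ is of class $C^2$, and it and its first two derivatives are bounded by $Cn^{-\alpha}(1+\|\theta\|)$. Here $\alpha\in[0,1/2]$, and $\alpha=0$ unless stated otherwise.

*Assumption A2:* For every $x\in K$ and every unit vector $e$, there are outcomes $o,o'$ with $e^\top[T_n^k(x,o)-T_n^k(x,o')]\ge1/C$.

*Assumption A3:* For every $s$, the columns of the matrices $\Gamma_n^k$, $n\ge s$, span the state space.

Assumption A2 is an excitation condition of the kind used in [13]. Assumption A3 says that no direction is frozen forever. The gains may oscillate, change sign, or follow different time scales. The regularizer may change at every stage, and the behavior near the boundary is unrestricted.

### D. Learning Order

*Definition 4:* Let $\bar x$ be a joint state whose strategy part is an equilibrium, and let $W_n=\|x_n-\bar x\|^2$. The *order $\nu>0$ is attained at $\bar x$* if there is an event $\mathcal E$ of positive probability on which $x_n\to\bar x$ and for which $E[W_n;\mathcal E]=O(n^{-\nu})$.

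This requirement is weak. It holds if $W_n=O(n^{-\nu})$ with positive probability. It also holds if $x_n\to\bar x$ almost surely and $EW_n=O(n^{-\nu})$.

## III. DETERMINISTIC CONDITIONS FOR FAST LEARNING

Write $\Gamma_n=\operatorname{diag}(\Gamma_n^k)$ and $g_n(x)=(\bar T_n^k(x^k,\theta^k(p)))_k$. At a point $\bar x\in X$ put $J_n=Dg_n(\bar x)$ and $A_n=\Gamma_nJ_n$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 5:** Suppose that smooth automata attain an order $\nu>1/2-\alpha$ at $\bar x\in X$. For every sufficiently large $s$ there are a constant $L$, deterministic vectors $m_n$ and positive definite matrices $\Sigma_n$ such that, for $n\ge s$,

$$m_{n+1}=(I+A_n)m_n+\Gamma_ng_n(\bar x), \tag{4}$$

$$\Sigma_{n+1}=(I+A_n)\Sigma_n(I+A_n)^\top+\Gamma_n\Gamma_n^\top, \tag{5}$$

$$\|m_n\|^2+\|\Sigma_n\|\le Ln^{-\nu},\qquad \Sigma_s\succeq I/L. \tag{6}$$

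*Proof:* Let $K\subset X$ be a product of closed balls centered at $\bar x$. After shrinking $\mathcal E$, there is an $s_0$ such that, for $n\ge s_0$, we have $x_n\in K$ on $\mathcal E$ and A1, A2 hold on $K$.

Put $\omega_n=T_n-g_n(x_n)$ if $x_n\in K$. Otherwise let $\omega_n$ be a fresh vector of independent random signs, which we add to the filtration. The $\omega_n$ are bounded martingale differences. On $K$ every joint outcome has probability bounded below, so A2 makes their conditional covariances at least $cI$.

Let $s\ge s_0$, let $Y$ be $\mathcal F_{s-1}$-measurable, and let $b_t$ be deterministic with $\sum_{t=s}^{n-1}\|b_t\|^2=\sigma^2$. Given $\mathcal F_{s-1}$, the variable $Z=Y+\sum b_t^\top\omega_t$ has second moment at least $Y^2+c\sigma^2$. By Azuma's inequality its fourth moment is at most $C(Y^2+\sigma^2)^2$. The Paley–Zygmund inequality gives a $\kappa>0$, independent of $s,n,Y,b$, with

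$$P\{|Z|\ge2\kappa\sigma\mid\mathcal F_{s-1}\}\ge3\kappa. \tag{7}$$

By Lévy's zero–one law, $\mathcal E$ has conditional probability at least $1-\kappa$ given some finite history. Condition on that history from now on, and take $s$ later than its end. We still have $E[W_n;\mathcal E]\le Cn^{-\nu}$.

On $\mathcal E$, Taylor's formula for $z_t=x_t-\bar x$ gives

$$z_{t+1}=(I+A_t)z_t+\Gamma_t\big(g_t(\bar x)+\omega_t+\varrho_t\big),\qquad\|\varrho_t\|\le Ct^{-\alpha}W_t .$$

Let $\tilde m_n$ solve (4) from the random value $\tilde m_s=z_s$, and let $\Sigma_n$ solve (5) from $\Sigma_s=0$. Put $\Phi_{n,t}=(I+A_{n-1})\cdots(I+A_t)$, with $\Phi_{n,n}=I$. For a unit vector $e$ take $b_t=\Gamma_t^\top\Phi_{n,t+1}^\top e$. Then $\sigma^2=e^\top\Sigma_ne$ and, on $\mathcal E$,

$$e^\top z_n=e^\top\tilde m_n+\sum b_t^\top\omega_t+\sum b_t^\top\varrho_t. \tag{8}$$

For $s$ large enough, independently of $n$ and $e$,

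$$E\Big[\big|\sum b_t^\top\varrho_t\big|;\mathcal E\Big]\le C\sigma\Big(\sum_{t\ge s}t^{-2\alpha-2\nu}\Big)^{1/2}\le\kappa^2\sigma .$$

Markov's inequality and (7) now give $P(\mathcal E\cap\{\|z_n\|\ge\kappa\sigma\})\ge\kappa$. Therefore $\|\Sigma_n\|=O(n^{-\nu})$.

It follows that the left side of (8) and both sums have $L^1$-norm $O(n^{-\nu/2})$ on $\mathcal E$. Hence so does $\tilde m_n$. The variable $z_s$ takes finitely many values. Starting (4) from one that has positive probability on $\mathcal E$ gives a deterministic solution $m_n=O(n^{-\nu/2})$.

Finally, suppose $e^\top\Sigma_ne=0$. Then all $b_t$ vanish. Since $\Phi_{n,t}^\top e=\Phi_{n,t+1}^\top e+J_t^\top b_t$, we get $\Gamma_t^\top e=0$ for $s\le t<n$. Assumption A3 excludes this for large $n$. Replacing $s$ by any sufficiently late time proves (6). ■

We will use the following consequence. If $d_{t+1}=(I+A_t)d_t+\Gamma_tf_t$ for $t\ge s$, then variation of constants, (5), (6) and the Cauchy–Schwarz inequality give

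$$\|d_n\|^2\le Ln^{-\nu}\Big(L\|d_s\|^2+\sum_{t=s}^{n-1}\|f_t\|^2\Big). \tag{9}$$

## IV. LOWER BOUND ON THE NUMBER OF REGISTERS

Fix a player $k$ and all the data of the game except $G=(a^k,Q^k)$. Let $\mathcal O$ be the bounded open set of those $G$ for which the game is regular and small.

**Theorem 6 (Main Theorem):** Let the automata be smooth, with $R_k<M_k$ and $N_k\ge M_k+2$. The other players may have any finite numbers of registers. Then the games in which an order above $1/2$ is attained at a point of $X$ form a meager subset of $\mathcal O$.

The proof finds two games in which player $k$ has the same limit state. Mixing them moves the equilibrium, while changing that player's increments too little for the automata to follow.

*Proof:* Fix a rational $\nu\in(1/2,1)$ and a product $K\subset X$ of closed balls with rational centers and radii. Fix also integers $L$ and $s$, with A1 valid on $K$ from time $s$ on. Write $\rho_t=t^{-\nu/2}$.

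Let $\mathcal K$ consist of the pairs $(G,x)\in\mathcal O\times K$ such that the strategy part of $x$ is the equilibrium of $G$, and (4)–(6) have a solution at $x$. The initial values $(m_s,\Sigma_s)$ range over a compact set, so $\mathcal K$ is closed in $\mathcal O\times K$. By Lemma 5, it suffices to show that each of these countably many sets has a meager projection onto $\mathcal O$.

*Step 1: Comparison of two limits.* Let $(G,x),(G',x')\in\mathcal K$ and $\delta=\|x'-x\|$. Primes will mark objects belonging to the second pair. Suppose that $\|G'-G\|\le\Lambda\delta$ and that, for $t\ge s$,

$$\Gamma_t\big(g_t'(x)-g_t(x)\big)=\beta_{t+1}-\beta_t+\Gamma_tb_t,\qquad\|\beta_t\|+\|b_t\|\le\Lambda\delta\rho_t. \tag{10}$$

We claim that either $\delta=0$ or $\delta\ge\delta_0(\Lambda)$, for a constant $\delta_0(\Lambda)>0$.

Assume $0<\delta\le1$. On the segment from $x$ to $x'$, A1 gives $Dg_t'=J_t+O(\delta)$. Hence

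$$g_t'(x')+J_t'm_t'=g_t'(x)+J_t(x'-x+m_t')+O(\delta^2+\delta\rho_t).$$

Put $d_t=x'-x+m_t'-m_t-\beta_t$. Subtracting the two recursions (4) and using (10), we obtain

$$d_{t+1}=(I+A_t)d_t+\Gamma_tf_t,\qquad \|f_t\|\le C(\delta^2+\rho_t^2).$$

Take $n=s+\lceil\delta^{-4}\rceil$. Since $\sum\rho_t^4<\infty$, (9) gives $\|d_n\|\le C\rho_n$. Consequently $\delta\le C\rho_n\le C\delta^{2\nu}$. As $2\nu>1$, the claim follows.

*Step 2: Continuity of the limit.* Apply Step 1 with $G'=G$ and $\beta_t=b_t=0$. Two distinct points paired with the same game are at least $\delta_0(1)$ apart. Cover $K$ by finitely many compact subsets $K'$ of smaller diameter.

Each set $\mathcal K\cap(\mathcal O\times K')$ is then a closed graph with compact range. It defines a continuous map $G\mapsto x(G)$ on a relatively closed set $\mathcal D\subset\mathcal O$. It remains to show that $\mathcal D$ contains no ball.

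*Step 3: Two games with the same state of player $k$.* Suppose that $\mathcal D$ contains an open ball centered at $(a,Q)$. Let $(\bar p,\bar\lambda)$ be the Kuhn–Tucker point of the center. Since $N_k-1>M_k$, there is an $h\perp\bar p^k$ outside the row space of $Q$. The rows of $Q$, $h$ and $\mathbf 1$ are then linearly independent.

For small $\mu\in\mathbb R^{M_k}$ define $G_\mu=(a_\mu,Q_\mu)$ by

$$Q_\mu=Q+\mu h^\top,\qquad a_\mu=a+Q^\top\mu+\big(\mu^\top\bar\lambda^k+\|\mu\|^2\big)h. \tag{11}$$

We have $Q_\mu\bar p^k=0$ and $a_\mu-Q_\mu^\top(\bar\lambda^k+\mu)=a-Q^\top\bar\lambda^k$. All these games therefore have the equilibrium $\bar p$.

The registers of player $k$ in $x(G_\mu)$ define a continuous map from a ball of $\mathbb R^{M_k}$ into $\mathbb R^{R_k}$. By the Borsuk–Ulam theorem it is not injective. Fix $\mu\ne\mu'$ with $x^k(G_\mu)=x^k(G_{\mu'})$, and write $x=x(G_\mu)$.

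*Step 4: Mixing the two games.* For $0<\tau\le1/2$ put

$$G^\tau=(1-\tau)G_\mu+\tau G_{\mu'},\qquad\mu_\tau=(1-\tau)\mu+\tau\mu',\qquad\delta_\tau=\|x(G^\tau)-x\|.$$

By continuity, $\delta_\tau\to0$ as $\tau\to0$. By (11),

$$G^\tau=\big(a_{\mu_\tau}+\tau(1-\tau)\|\mu-\mu'\|^2h,\;Q_{\mu_\tau}\big).$$

Let $\mathcal V_\tau$ be the span of $\mathbf 1$ and the rows of $Q_{\mu_\tau}$. The distance from $h$ to $\mathcal V_\tau$ is bounded below. In the game $G^\tau$, the vector $v^k(\bar p)$ is therefore at distance at least $c\tau$ from $\mathcal V_\tau$. At the equilibrium of $G^\tau$, which is interior, $v^k$ lies in $\mathcal V_\tau$. Since $v^k$ is Lipschitz,

$$\delta_\tau\ge c\tau. \tag{12}$$

Let $\theta,\theta'$ be the values of $\theta^k(\bar p)$ in $G_\mu,G_{\mu'}$. At $x$, the mean fields of $G^\tau$ and $G_\mu$ differ only in block $k$. Because $\bar T_t^k$ is affine in $\theta$, the difference there is

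$$\tau\big[\bar T_t^k(x^k,\theta')-\bar T_t^k(x^k,\theta)\big].$$

Block $k$ of (4) for the pair $(G_\mu,x)$ reads

$$\Gamma_t^k\bar T_t^k(x^k,\theta)=m_{t+1}^k-m_t^k-\Gamma_t^k(J_tm_t)^k,\qquad m_t=O(\rho_t).$$

The pair $(G_{\mu'},x(G_{\mu'}))$ gives an identity of the same form for $\bar T_t^k(x^k,\theta')$, because it has the same $x^k$ and the same $\bar p$. Subtracting the two identities gives the decomposition in (10), with $\|\beta_t\|+\|b_t\|\le C\tau\rho_t$.

By (12), Step 1 applies to $(G_\mu,x)$ and $(G^\tau,x(G^\tau))$ with $\Lambda$ independent of $\tau$. This contradicts $0<\delta_\tau\to0$. ■

## V. LIMITS OF THE LAGRANGE MULTIPLIERS APPROACH

### A. Arbitrary Smooth Reinforcement

Now let the registers be the multipliers, as in [1]. Thus $R_k=M_k$, the set $X$ is the relative interior of $\mathcal X$, and the target is the Kuhn–Tucker point.

**Theorem 7:** For any such smooth automata there is a meager set $Z\subset X$ with the following property. If $G$ is a small regular game whose Kuhn–Tucker point $\bar x$ lies outside $Z$, then in at least one of the games $G,-G$ no order above $1/2-\alpha$ is attained at $\bar x$.

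*Proof:* Suppose that an order $\nu>1/2-\alpha$ is attained at $\bar x$ in $G$. Apply Lemma 5, and put $I_n=\sum_{t=s}^{n-1}t^\nu\|\Gamma_t\|^2$.

First, suppressing the noise requires volume contraction. By (5),

$$\det(I+A_t)^2\det\Sigma_t=\det(\Sigma_{t+1}-\Gamma_t\Gamma_t^\top)\le\det\Sigma_{t+1}\,\exp\big(-\|\Gamma_t\|^2/\|\Sigma_{t+1}\|\big).$$

Also $\|\Gamma_t\|^2\le\|\Sigma_{t+1}\|\to0$, so $\ln\det(I+A_t)=\operatorname{tr}A_t+O(\|\Gamma_t\|^2)$ for large $t$. For such $t$, (6) gives

$$2\operatorname{tr}A_t\le\ln\det\Sigma_{t+1}-\ln\det\Sigma_t-t^\nu\|\Gamma_t\|^2/(2L).$$

Summing and using (6) again, we obtain

$$I_n+\ln n\le C\Big(C-\sum_{t=s}^{n-1}\operatorname{tr}A_t\Big). \tag{13}$$

Second, the accumulated drift is small. By (4), $\sum\Gamma_tg_t(\bar x)=m_n-m_s-\sum A_tm_t$. Moreover, $\|A_tm_t\|\le C\,t^{\nu/2}\|\Gamma_t\|\,t^{-\alpha-\nu}$. The Cauchy–Schwarz inequality gives

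$$\Big\|\sum_{t=s}^{n-1}\Gamma_tg_t(\bar x)\Big\|^2\le C(1+I_n). \tag{14}$$

Cover $X$ by countably many open balls $U$ with closures in $X$. Let A1 hold on $U$ from time $s_U$ on. Treating $x$ and $\theta=(\theta^k)_k$ as independent variables, define

$$H_n(x,\theta)=\Big(\sum_{t=s_U}^{n-1}\Gamma_t^k\bar T_t^k(x^k,\theta^k)\Big)_k .$$

The matrix $\theta^k(p)$ does not depend on $x^k$, so its derivatives contribute nothing to $\operatorname{tr}A_t$. Thus, if $\bar x\in U$, (13) and (14) imply

$$\|H_n\|^2+\ln n\le L\,(L-\operatorname{div}_xH_n)\qquad\text{for all }n\ge s_U \tag{15}$$

at $(\bar x,\theta(\bar p))$, for every sufficiently large integer $L$.

If an order above $1/2-\alpha$ is also attained in $-G$, then (15) holds at $(\bar x,-\theta(\bar p))$ as well. Since $H_n$ is affine in $\theta$, condition (15) is convex in $\theta$. It therefore holds at $(\bar x,0)$.

Let $Z_{U,L}$ be the relatively closed set of $x\in U$ for which (15) holds at $(x,0)$. This set does not depend on the game. Suppose that it contains a ball, and take a smooth $\phi$ supported in that ball with $\int\phi^2=1$. Integration by parts gives

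$$\int\phi^2\|H_n\|^2+\ln n\le L^2+2L\int\phi\,\nabla\phi^\top H_n\le L^2+\int\phi^2\|H_n\|^2+L^2\int\|\nabla\phi\|^2 .$$

This is false for large $n$. Hence $Z=\bigcup Z_{U,L}$ is meager. ■

### B. Bush–Mosteller Reinforcement With Normalization

Consider two players with two actions each and no constraints. Let $e(u)$ be the $u$th coordinate vector. A *normalized Bush–Mosteller scheme* is a procedure that always keeps $p_n(i)\ge\varepsilon_n$ and that, on each compact subset of the open simplex, is eventually given by

$$p_{n+1}=p_n+\gamma_n\big[e(u_n)-p_n+\zeta_n(\mathbf 1-2e(u_n))\big],\qquad\zeta_n=\frac{\varepsilon_n\varphi_n(p_n,u_n,\xi_n)}{p_n(u_n)} .$$

The numbers $\gamma_n,\varepsilon_n>0$ are arbitrary. The functions $\varphi_n$ are bounded in $C^2$ on such compact sets, uniformly in $n$. Each player may choose all of these separately.

*Corollary 8:* No such pair of schemes attains one order $\nu>1/3$ in all diagonal concave $2\times2$ games.

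*Proof:* We may assume $\nu\le1$. In a game with strictly dominant actions, $W_n\ge\varepsilon_n^2$ for each player's $\varepsilon_n$. Hence $\varepsilon_n=O(n^{-\nu/2})$. The vector $e(u_n)-p_n$ has mean zero, so A1–A3 hold with $\alpha=\nu/2$.

Choose $\bar p\in X\setminus Z$. The zero-sum game with payoff $(p^1(1)-\bar p^1(1))(p^2(1)-\bar p^2(1))$ is small and regular. Theorem 7 gives $\nu\le1/2-\nu/2$. ■

*Remark 9:* As printed, [1, (31)] has $\zeta_n=1-(a_n\tilde\xi_n+b_n)/p_n(u_n)$. The leading $1$ adds a drift $(\mathbf 1-N_kp)/(N_k-1)$ that is absent from [1, (42)]. The choice $\zeta_n=(b_n-a_n\tilde\xi_n)/p_n(u_n)$ produces the drift analyzed there, and it has the form above. We use none of the convergence statements of [1].

## VI. LEARNING ALGORITHMS AND CONVERGENCE ANALYSIS

In this section any noise allowed in Section II-A is admitted. Put $\tilde\xi_n=\xi_n-\lambda_n^\top\eta_n$, omitting the player's index. We use the Robbins–Siegmund theorem [15] in the following form. If $Y_n\ge0$ is integrable and its conditional expected increments are bounded above by a summable deterministic sequence, then $Y_n$ is bounded almost surely and in mean.

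### A. Reinforcement With Multipliers Only

Let $\gamma_n=n^{-3/4}$ and $\delta_n=n^{-1/4}$. Each player performs two steps.

*Step 1:* Form $b_n=\tilde\xi_ne(u_n)+\delta_n\mathbf 1$ and $h_n=b_n-p_n\,(p_n^\top b_n)/\|p_n\|^2$.

*Step 2:* Update

$$p_{n+1}(i)=p_n(i)\,[1+\gamma_nh_n(i)],\qquad\lambda_{n+1}^l=\min\big\{\lambda_n^l\,[1+\gamma_n(\lambda_n^l\eta_n^l+\delta_n)],\;\ln n\big\}. \tag{16}$$

The brackets are $1+O(\gamma_n\ln n)$, with constants depending only on $N_k,M_k$. Start from uniform strategies and unit multipliers, at a time after which the brackets exceed $1/2$. Since $p_n^\top h_n=0$, the strategies stay in the simplex without projection.

This is an explicit primal–dual variant of the log-barrier method of [5], with the same exponents. It satisfies A1–A3. For A2, changing the sign of $\xi$ at the different actions spans the strategy directions, and changing the sign of $\eta^l$ moves $\lambda^l$.

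Below, $i$ indexes all coordinates of $x=(p,\lambda)$, and $r_i$ is the weight of the owner of coordinate $i$. The next lemma adapts the known limiting behavior of weighted central paths [16].

**Lemma 10:** Under Slater's condition there are a Kuhn–Tucker point $\bar x$, a vector $\dot x\in\mathcal T$ and vectors $\sigma(\delta)$ with the following properties. Put $\mathcal N=\{i:\bar x_i=0\}$, $\omega_i=1+\frac14\mathbf 1_{i\in\mathcal N}$ and $y(\delta)=\bar x+\delta\dot x$. Then $\dot x_i>0$ on $\mathcal N$, and

$$\sigma(\delta)+F(y(\delta))\perp\mathcal T,\qquad y_i(\delta)\sigma_i(\delta)=\delta\omega_i+O(\delta^2).$$

*Proof:* Let $\mathcal L$ be the affine space of pairs $(x,\sigma)$ with $x$ in the affine hull of $\mathcal X$ and $\sigma+F(x)\perp\mathcal T$. Its direction space $\mathcal L_0$ has half the ambient dimension. By (1), $\langle\dot x,\dot\sigma\rangle=0$ on $\mathcal L_0$. Hence, for the weighted inner product,

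$$\mathcal L_0^\perp=\{(\dot\sigma,\dot x):(\dot x,\dot\sigma)\in\mathcal L_0\}, \tag{17}$$

and $\langle x,\sigma\rangle$ is affine on $\mathcal L$.

The Kuhn–Tucker points correspond to the polyhedron $\mathcal P$ of nonnegative pairs in $\mathcal L$ with $\langle x,\sigma\rangle=0$. It is nonempty by [3, Th. 1] and bounded by Slater's condition.

By (17), minimizing $\langle x,\sigma\rangle$ over the nonnegative pairs in $\mathcal L$ is a self-dual linear program. Its optimal dual slacks are the pairs $(\sigma,x)$ with $(x,\sigma)\in\mathcal P$. The Goldman–Tucker theorem [14] gives an optimal primal–dual pair in which each variable or its dual slack is positive. So there is a partition $\mathcal B\cup\mathcal N$ of the coordinates with

$$\mathcal P=\{(x,\sigma)\in\mathcal L:\ x,\sigma\ge0,\ x_{\mathcal N}=0,\ \sigma_{\mathcal B}=0\},$$

and with $x_{\mathcal B},\sigma_{\mathcal N}>0$ at some point of $\mathcal P$.

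Let $(\bar x,\bar\sigma)$ maximize $\sum_{\mathcal B}r_i\omega_i\ln x_i+\sum_{\mathcal N}r_i\omega_i\ln\sigma_i$ on $\mathcal P$. The first-order condition and (17) give $(\dot x,\dot\sigma)\in\mathcal L_0$ with $\dot\sigma_i=\omega_i/\bar x_i$ on $\mathcal B$ and $\dot x_i=\omega_i/\bar\sigma_i$ on $\mathcal N$. Take $\sigma(\delta)=\bar\sigma+\delta\dot\sigma$. ■

**Theorem 11:** In every game of Section II-A satisfying Slater's condition, procedure (16) converges to a Kuhn–Tucker point. For every $\nu<1/2$, $W_n=O(n^{-\nu})$ almost surely and in mean.

*Proof:* Take $n$ large, so that $y_n=y(\delta_n)$ is positive. Put

$$q_i=y_{n,i}/x_{n,i},\qquad\psi(q)=q-1-\ln q,\qquad U_n=\sum r_i\psi(q_i),$$

and let $\chi(q)=q+q^{-1}-2\ge\psi(q)$. Write each bracket in (16) as $1+\gamma_nh_i$.

Truncation at $\ln n\ge y_{n+1,i}$ can only decrease $U_{n+1}$. Before truncation, one stage multiplies $q_i$ by

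$$\ell_i=1-(\omega_i-1)/n-\gamma_nh_i+O(\delta_n/n).$$

We have $\psi(q_i\ell_i)-\psi(q_i)=(q_i-1)(\ell_i-1)+\psi(\ell_i)$, and $\psi(\ell_i)=O(n^{-3/2}\ln^2n)$.

The conditional mean of $h_i$ is $x_{n,i}(F_i(x_n)+f_i)+\delta_n$ for a vector $f\perp\mathcal T$. By (1) and Lemma 10,

$$\begin{aligned}\sum r_i(q_i-1)E[h_i\mid\mathcal F_{n-1}]&=\langle y_n-x_n,F(y_n)\rangle+\delta_n\sum r_i(q_i-1)\\&=\delta_n\sum r_i\big[(q_i-1)-(1-q_i^{-1})(\omega_i+O(\delta_n))\big].\end{aligned}$$

Now use $\gamma_n\delta_n=1/n$ and $|q-1|+|1-q^{-1}|\le\chi(q)+2\sqrt{\chi(q)}$. For large $n$,

$$\begin{aligned}E[U_{n+1}\mid\mathcal F_{n-1}]-U_n&\le\frac1n\sum r_i\Big[-\omega_i\chi(q_i)+C\delta_n\big(\chi(q_i)+\sqrt{\chi(q_i)}\big)\Big]+Cn^{-3/2}\ln^2n\\&\le-\frac3{4n}U_n+Cn^{-3/2}\ln^2n .\end{aligned}$$

Each $U_n$ is a bounded random variable, because a coordinate can at most halve in one stage. The Robbins–Siegmund theorem thus applies to $n^\nu U_n$ for every $\nu<1/2$.

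Finally, $\psi(q)\ge(q-1)^2/(2\max\{1,q\}^2)$ gives $\|x_n-y_n\|^2\le CU_n\ln^2n$. Since $\|y_n-\bar x\|^2=O(n^{-1/2})$ and $\nu<1/2$ is arbitrary, the theorem follows. ■

### B. Reinforcement With One More Register

One player $j$ now also stores a running frequency $w_n\in[0,1]$ of action 1. It serves as a damping filter, in the spirit of [10].

Let $\gamma_n=n^{-1}\ln^2n$ and $\hat F_n^k=\big(\tilde\xi_n^ke(u_n^k)/p_n^k(u_n^k),\;\eta_n^k\big)$. Let $e_*$ be the coordinate vector of $p^j(1)$. Let $\pi_n$ be the projection onto

$$\mathcal X_n=\{x\in\mathcal X:\ p^k(i)\ge1/\ln n,\ \lambda^{k,l}\le\ln n\},$$

which each player computes separately. Starting in $\mathcal X_n$ once this set is nonempty, put

$$x_{n+1}=\pi_n\big(x_n+\gamma_n[\hat F_n-(p_n^j(1)-w_n)e_*]\big),\qquad w_{n+1}=w_n+\gamma_n(\mathbf 1_{u_n^j=1}-w_n). \tag{18}$$

Assumptions A1–A3 hold as before, since changing $u^j$ moves $w$.

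**Theorem 12:** Let the game be regular and observable from player $j$. Under (18), the squared distance from $(x_n,w_n)$ to $(\bar x,\bar p^j(1))$ is $O(n^{-\nu})$, almost surely and in mean, for every $\nu<1$.

*Proof:* Use the weighted norm, giving $w$ the weight $r_j$. Let $z_n=(x_n-\bar x,\;w_n-\bar p^j(1))$. Projection onto $\mathcal X_n$ factors through projection onto its affine hull. Let $z'$ be the new error after that first projection. Then $\|z'-z_n\|\le C\gamma_n\ln^2n$ and $E[z'\mid\mathcal F_{n-1}]=(I+\gamma_n\mathcal A)z_n$, where

$$\mathcal A(x,w)=\big(Sx-(e_*^\top x-w)\Pi e_*,\;e_*^\top x-w\big)$$

and $\Pi$ is the projection onto $\mathcal T$.

For complex $z=(x,w)$, (1) gives $\operatorname{Re}\langle\mathcal Az,z\rangle=-r_j|e_*^\top x-w|^2\le0$. An eigenvector with eigenvalue $\mu$ on the imaginary axis would therefore satisfy $e_*^\top x=w$, $Sx=\mu x$ and $\mu w=0$. Regularity excludes $\mu=0$, and observability excludes $\mu\ne0$. All eigenvalues thus have negative real parts. Hence there is a positive definite quadratic form $V$ with $DV(z)\mathcal Az=-\|z\|^2$.

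For large $n$, the set $\mathcal X_n$ contains a relative ball of fixed radius $\epsilon$ about $\bar x$. With $\Delta=\|z'-z_{n+1}\|$, the projection inequality gives

$$\|z_{n+1}\|^2\le\|z'\|^2-2\epsilon\Delta .$$

Since all states have norm $O(\ln n)$, we also have $V(z_{n+1})\le V(z')+C\Delta\ln n$.

Put $U_n=\|z_n\|^2+cV(z_n)/\ln n$. For small $c$ the last two bounds give $U_{n+1}\le\|z'\|^2+cV(z')/\ln n$. Therefore, for large $n$,

$$E[U_{n+1}\mid\mathcal F_{n-1}]\le U_n-\frac{c\gamma_n}{\ln n}\|z_n\|^2+C\gamma_n^2\ln^4n\le\Big(1-\frac2n\Big)U_n+\frac{C\ln^8n}{n^2}.$$

Apply the Robbins–Siegmund theorem to $n^\nu U_n$. ■

### C. Sharpness

*Corollary 13:* Let $N\ge2$ and $N_k=M_k+3$ for all $k$.

1) Among smooth automata whose registers are the multipliers, the supremum of the orders guaranteed in all games of Section II-A satisfying Slater's condition is $1/2$.

2) Let $M_k\ge1$. For suitable fixed remaining data, there is a nonempty open set of data $(a^k,Q^k)$ with the following property. The least $R_k$ with which smooth automata attain an order above $1/2$ throughout that set, at points of $X$, is exactly $M_k$. With $R_k=M_k$, every order below $1$ is attained.

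*Proof:* For 1), combine Theorem 11 with Theorem 7, applied to Example 3 with $\bar x\notin Z$ and small $\epsilon$. For 2), relabel the players so that $k\ne1$, and take a small neighborhood of the game in Example 3. Theorem 6 and Baire's theorem give the lower bound. Theorem 12 with $j=1$ gives the upper bound. ■

## VII. CONCLUSION

The order $1/3$ cannot be exceeded by tuning the normalized Bush–Mosteller scheme. For constraints on the players' own actions, another reinforcement with the same stored variables reaches every order below $1/2$, and no smooth reinforcement of those variables guarantees more. To pass $1/2$ in generic regular games, a smooth automaton with $M$ constraints and at least $M+2$ actions needs $M$ registers, whatever they represent. The multipliers and one further register suffice when the game is also observable.

We have not determined whether orders close to $1/2$ are attainable with fewer registers than constraints. Nor do the lower bounds cover automata whose registers settle more slowly than their strategies.
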